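# The Limits of Reversion to the ELBO in Importance Weighted Variational Inference: Sharp Thresholds for Gradient Estimators of the VR-IWAE Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variational density is far from the posterior, one importance weight dominates the others. Daudel and Roueff showed that the reparameterized (REP) gradient estimator of the VR-IWAE bound then has the same Signal-to-Noise Ratio (SNR) with $N$ samples as with one. Their theorem needs $\log N=o(\mathrm{KL})$, a small correlation, and exactly Gaussian log-weights. They conjectured an extension to approximately Gaussian log-weights and to the doubly-reparameterized (DREP) estimator, possibly under stronger conditions. We show that stronger conditions are necessary, and we find them. For REP, the range shrinks to $\log N=o(\sqrt{\mathrm{KL}})$. Reversion holds in this range for a class of smooth models with dependent coordinates, and a four-dimensional Gaussian posterior shows that the range cannot be enlarged. No finite number of vanishing correlations with powers of the log-weight restores the range $o(\mathrm{KL})$. For DREP, reversion can fail already at $N=2$: an additional variance term, which we compute with its exact constant, caps the SNR at order $(\mathrm{KL}/\log N)^{1/4}$. As a result, DREP can be arbitrarily worse than REP in a model where it is better both for $N=1$ and as $N\to\infty$.

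## 1 Introduction

Variational inference (VI) fits a tractable density to a posterior by maximizing a lower bound on the marginal log-likelihood. The IWAE bound (Burda et al., 2016) and the VR-IWAE bound (Daudel et al., 2023) use $N$ importance samples to tighten the Evidence Lower Bound (ELBO). They are usually optimized with the reparameterized (REP) gradient estimator or the doubly-reparameterized (DREP) one (Roeder et al., 2017; Tucker et al., 2019). Since Rainforth et al. (2018), such estimators have been compared through their Signal-to-Noise Ratio (SNR).

For a fixed model and $N\to\infty$, the SNR is well understood. Daudel and Roueff (2024) treat REP and DREP, and later works treat score-function, Wasserstein and Rényi path gradients (Daudel et al., 2026; Jiang et al., 2026; Andrade, 2026). Less is known about early training, when the Kullback–Leibler divergence $\mathrm{KL}$ between the variational and posterior densities is large. The most precise result we know is Theorem 5 of Daudel and Roueff (2024), by which REP *reverts* to the case $N=1$ when $\log N=o(\mathrm{KL})$. It assumes exactly Gaussian log-weights. This excludes even a pair of Gaussian densities with different covariances, and the extension is stated there as a conjecture.

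This paper determines how far that theorem extends.

(i) **Examples that limit the range of reversion.** For each $k\ge2$, we give a Gaussian posterior in dimension $k+2$ for which REP reverts if and only if $\log N=o(\mathrm{KL}^{1-1/k})$. Its log-weights differ from a Gaussian field by one arbitrarily small random variable. Above the threshold, a coordinate of the gradient can have the opposite sign to that of the ELBO, with an SNR tending to infinity.

(ii) **A matching positive result.** We obtain the mean and variance of both estimators when the log-weight and its derivative are jointly close to Gaussian. No independence between latent coordinates is needed. For regular models, REP reverts when $\log N=o(\sqrt{\mathrm{KL}})$, which is optimal by (i).

(iii) **A lower bound on the noise of DREP.** Near-ties between the two largest weights put a ceiling on the SNR of DREP. This gives a necessary and sufficient condition for DREP to revert, and no restriction on the growth of $N$ implies that condition.

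All proofs are in the appendix.

## 2 Background

Fix an observation $x$. Let $p_\theta(x,z)$ be the model and $q_\phi(z|x)$ the variational density, and write $w_{\theta,\phi}(z)=p_\theta(x,z)/q_\phi(z|x)$ and $\mathrm{KL}=\mathrm{KL}(q_\phi(\cdot|x)\,\|\,p_\theta(\cdot|x))$. For $\alpha\in[0,1)$ and i.i.d. $Z_j\sim q_\phi(\cdot|x)$, the VR-IWAE bound is
$$\ell_N^{(\alpha)}=\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_{j=1}^N w_{\theta,\phi}(Z_j)^{1-\alpha}\Big).$$
It is the ELBO for $N=1$ and the IWAE bound for $\alpha=0$.

Suppose that $f(\varepsilon,\phi)\sim q_\phi(\cdot|x)$ for a noise $\varepsilon$ whose law is free of parameters. For a component $\psi$ of the parameter (of $\phi$ in the case of DREP), set
$$F=\log w_{\theta,\phi}(f(\varepsilon,\phi)),\qquad G^{\rm REP}=\partial_\psi F,\qquad G^{\rm DREP}=\partial_{\psi'}\log w_{\theta,\phi}(f(\varepsilon,\phi'))\big|_{\phi'=\phi}.$$
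Given $N$ independent copies, put $\pi_j=e^{(1-\alpha)F_j}/\sum_i e^{(1-\alpha)F_i}$. The two estimators are
$$g_N^{\rm REP}=\sum_j\pi_jG_j^{\rm REP},\qquad g_N^{\rm DREP}=\sum_j\big(\alpha\pi_j+(1-\alpha)\pi_j^2\big)G_j^{\rm DREP}.$$
We assume the usual interchanges of derivative and expectation, which are valid in all our examples. Both estimators are then unbiased for $\partial_\psi\ell_N^{(\alpha)}$.

Write $\mathrm{SNR}[g]=|\mathbb Eg|/\sqrt{\mathbb V(g)}$. We say that an estimator **reverts** if
$$\mathrm{SNR}[g_N]=\mathrm{SNR}[g_1]\,(1+o(1))+o(1).\tag{1}$$
Theorem 5 of Daudel and Roueff (2024) assumes that $F$ is a Gaussian random field in $(\theta,\phi)$, with some integrability. In that case $\mathbb V(F)=2\,\mathrm{KL}$. The theorem shows that REP reverts when $N,\mathrm{KL}\to\infty$ with
$$\log N=o(\mathrm{KL}),\qquad \sqrt{\log N}\;\mathrm{Corr}(F,G^{\rm REP})\to0.\tag{2}$$
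The conjecture closing their Section 3.4 is that both estimators revert when the normalized field is only approximately Gaussian, under conditions similar to (2) or stronger.

## 3 Analyzing Reversion beyond Gaussian Log-weights

### 3.1 Notation and Approximately Gaussian Pairs

All limits are taken along a sequence in which the model, the parameters, $\alpha$ and $N\ge2$ may vary. In particular, $N$ may stay bounded.

Let $a_N$ and $v_N$ be the mean and variance of the maximum of $N$ independent standard normal variables. We have $a_N\asymp\sqrt{\log N}$ and $v_N\le1$. As $N\to\infty$, $a_N\sim\sqrt{2\log N}$ and $v_N\to0$.

For $G$ equal to $G^{\rm REP}$ or $G^{\rm DREP}$, write
$$F=\mathbb EF+BX,\qquad G=m+sY,\qquad \rho=\mathbb E(XY),\qquad \sigma_N^2=1-\rho^2+\rho^2v_N,$$
where $X$ and $Y$ are centered with unit variance, $B>0$ and $s\ge0$. If $s=0$, take $Y=X$. We measure the distance of $(X,Y)$ from Gaussianity with a Stein kernel (see Nourdin and Peccati, 2009).

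**(S$_\delta$)** *The variables $X,Y$ have moments of all orders. There are square-integrable random variables $\tau_{UV}$, $U,V\in\{X,Y\}$, such that*
$$\mathbb E[U\,h(X,Y)]=\mathbb E[\tau_{UX}\,\partial_xh(X,Y)+\tau_{UY}\,\partial_yh(X,Y)]\tag{3}$$
*for all $C^1$ functions $h$ with polynomially bounded gradient. Moreover, $\|\tau_{UV}-\mathbb E(UV)\|_p\le\delta\sqrt p$ for $2\le p\le\delta^{-2}$.*

A Gaussian pair satisfies this with $\delta=0$. The following criterion is an $L^p$ form of the second-order Poincaré argument of Chatterjee (2009).

**Proposition 1.** *Let $X,Y$ be $C^2$ functions of $\varepsilon\sim\mathcal N(0,I_d)$ whose Hessians have operator norm at most $\lambda$. Suppose that $\mathbb E|\nabla X|^2$ and $\mathbb E|\nabla Y|^2$ are at most $K^2$. Then (S$_\delta$) holds with $\delta=CK\lambda$ for a universal constant $C$.*

We call a sequence of models **regular** if $\delta=O(1/B)$ and $B^2\asymp\mathrm{KL}$.

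**Example 1 (Gaussian models).** Let the posterior be $\mathcal N(0,P^{-1})$, where the spectrum of $P$ lies in a fixed compact subset of $(0,\infty)$. Let $q_\phi=\mathcal N(\phi,I_d)$ and $f(\varepsilon,\phi)=\phi+\varepsilon$. These models are regular in any dimension, for both estimators and every component of $\phi$.

**Example 2 (Logistic regression).** Take the prior $\mathcal N(0,I_d)$, the same variational family, and $O(d)$ observations. Suppose that the design matrix $A$ has bounded operator norm, entries $O(d^{-1/2})$, and column norms bounded below. If $|\phi|=O(\sqrt d)$ and $\|A\phi\|_\infty=O(1)$, then $B\asymp\sqrt d$ and $\delta=O(d^{-1/2})$, for both estimators and every component of $\phi$.

Appendix A proves the proposition and checks the examples.

### 3.2 Key Technical Result on Collapsed Self-Normalized Averages

**Theorem 1.** *Let $(X_j,Y_j)_{j\le N}$ be independent copies of a pair satisfying (S$_\delta$). For $\beta>0$, set*
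$$\pi_j=\frac{e^{\beta X_j}}{\sum_ie^{\beta X_i}},\qquad \kappa_j=\pi_j(1-\pi_j),\qquad T=\sum_j\kappa_j=1-\sum_j\pi_j^2,\qquad a=\mathbb E\max_jX_j.$$
*Suppose that $\log N=o(\beta^2)$ and $\delta^2\log(N\beta)\to0$. Then:*

*(i) We have $a\sim a_N$, $\ \mathbb E\sum_j\pi_jX_j=a+o(1)$ and $\ \mathbb E\sum_j\pi_j(X_j-a)^2=v_N+o(1)$.*

*(ii) We have $\mathbb ET\sim a_N/\beta$ and $\mathbb ET^2\sim a_N/(3\beta)$.*

*(iii) Suppose further that $\delta\log(N\beta)\to0$. With $V_j=Y_j-\rho a$ and $\overline V=\sum_j\pi_jV_j$,*
$$\mathbb E\overline V\to0,\qquad \mathbb E\overline V^2=\sigma_N^2+o(1),\qquad \mathbb E\sum_j\kappa_jV_j^2\to0.$$

Appendix B contains the proof.

**Assumptions.** Two ranges appear. By (ii), the weights collapse for $\log N$ up to order $\delta^{-2}$. By (iii), the value of $Y$ carried by the dominant weight behaves as in the Gaussian case for $\log N$ up to order $\delta^{-1}$. Theorem 3 shows that the gap between these ranges is real.

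**Related work.** Bengtsson et al. (2008) and Bickel et al. (2008) prove collapse when the log-weight is a sum of $d$ independent terms. Daudel et al. (2023) study the value of the VR-IWAE bound for i.i.d. sums when $\log N=o(d^{1/3})$. This is Cramér's range, in which the relevant tail probabilities are asymptotically Gaussian. For $\delta\asymp d^{-1/2}$, assertion (iii) reaches $\log N=o(d^{1/2})$, because our proof never approximates a tail.

The constant $1/3$ agrees with the fluctuations of $\sum_j\pi_j^2$ in the Gaussian random energy model (Derrida and Toulouse, 1985). We derive it by integration by parts, in the spirit of Ghirlanda and Guerra (1998).

### 3.3 Asymptotics of the gradient estimators for approximately Gaussian log-weights

**Theorem 2.** *Let $\beta=(1-\alpha)B$. Assume (S$_\delta$) for the estimator under consideration, and*
$$\log N=o(\beta^2),\qquad \delta\log(N\beta)\to0.\tag{4}$$
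*Let $\mu=m+s\rho a$, with $a\sim a_N$ as in Theorem 1. Then*
$$\mathbb Eg_N^{\rm REP}=\mu+o(s),\qquad \mathbb V(g_N^{\rm REP})=s^2(\sigma_N^2+o(1)).$$
*For DREP, we have $\mathbb Eg_N^{\rm DREP}=\mu(1+o(1))+o(s)$ and*
$$\mathbb V(g_N^{\rm DREP})=s^2(\sigma_N^2+o(1))+(1+o(1))\,\frac{(1-\alpha)a_N}{3B}\,\big(\mathbb Eg_N^{\rm DREP}\big)^2.\tag{5}$$

**Corollary 1.** *Assume in addition that $s>0$ and $\rho\sqrt{\log N}\to0$. Then REP reverts. For DREP, with $S_1=\mathrm{SNR}[g_1^{\rm DREP}]$,*
$$\mathrm{SNR}[g_N^{\rm DREP}]=(1+o(1))\,S_1\Big(1+\frac{(1-\alpha)a_N}{3B}S_1^2\Big)^{-1/2}+o(1).$$
*Hence DREP reverts if and only if $(1-\alpha)S_1^2\sqrt{\log N}=o(B)$.*

Both results are proved in Appendix C. For regular models and fixed $\alpha$, condition (4) holds when
$$\log N=o(\sqrt{\mathrm{KL}}).$$
This establishes the conjecture for REP in that range. In Example 2, the range is $\log N=o(\sqrt d)$.

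The last term of (5) has no counterpart for REP. The DREP coefficients sum to $1-(1-\alpha)T$, and this sum drops whenever the two largest weights are comparable. If $\limsup|\rho|<1$, then (5) gives the ceiling
$$\mathrm{SNR}[g_N^{\rm DREP}]\le(1+o(1))\sqrt{\frac{3B}{(1-\alpha)a_N}}.\tag{6}$$
For regular models and fixed $\alpha$, the right side is of order $(\mathrm{KL}/\log N)^{1/4}$.

Equality holds in (6) when $s=0$ and $m\ne0$. This is the situation of Example 3 in Daudel and Roueff (2024), where DREP has no variance for $N=1$.

### 3.4 Gradient estimators that do not revert

We start with REP. The posterior below is a Gaussian Markov chain, and the variational mean is badly wrong at one end of the chain. We examine the gradient at the other end.

**Theorem 3.** *Fix an integer $k\ge2$ and numbers $\gamma>0$, $b\ge0$, $\alpha\in[0,1)$. Let $d=k+2$, and let $J$ be the $d\times d$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. In Example 1, take*
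$$P=I+\gamma J,\qquad \phi=be_1+Re_d,\qquad \psi=\phi_1.$$
*Let $N,R\to\infty$ with $\log N=o(R^2)$. For REP, the following hold.*

*(i) We have $s^2=(1+2\gamma)^2+\gamma^2$, $\ \mathrm{KL}\sim(1+2\gamma)R^2/2$, $\ B\sim sR$ and $\rho=bs/B$. Thus (2) holds. Also, $\mathbb ET\to0$. The log-weight field is a Gaussian field plus the parameter-free variable $-\gamma\,\varepsilon^\top J\varepsilon/2$. If $b=0$, then $\mathrm{Cov}(G^{\rm REP},F^j)=0$ for $1\le j<k$.*

*(ii) If $\log N/R^{2-2/k}\to r\in[0,\infty]$, then*
$$\frac{\mathbb Eg_N^{\rm REP}}{\sqrt{\mathbb V(g_N^{\rm REP})}}\longrightarrow-\frac{(1+2\gamma)b}{s}+\Big(\frac\gamma s\Big)^{k+1}(2r)^{k/2}.\tag{7}$$
*The first term on the right is the value of the ratio for $N=1$.*

The proof is in Appendix D. The theorem has three consequences.

- For $b=0$, REP reverts if and only if $\log N=o(\mathrm{KL}^{1-1/k})$. The case $k=2$ shows that the range in Corollary 1 is optimal: the condition $\delta\log(N\beta)\to0$ cannot be weakened to boundedness.
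- Since $k$ is arbitrary, requiring $G$ to be uncorrelated with finitely many powers of $F$ does not restore the range $o(\mathrm{KL})$.
- For $b>0$ and $r=\infty$, the derivative $\partial_\psi\ell_N^{(\alpha)}$ has the opposite sign to that of the ELBO. This is a property of the bound, so every unbiased estimator inherits it. Like (1), it concerns one coordinate and not the whole gradient vector.

At $\gamma=0$, the model is Example 1 of Daudel and Roueff (2024), to which their theorem applies. An arbitrarily small change of covariance therefore reduces the range from $o(\mathrm{KL})$ to $o(\sqrt{\mathrm{KL}})$.

We turn to DREP, using the linear Gaussian model of Rainforth et al. (2018). For fixed parameters and $\alpha\in(0,1)$, Daudel and Roueff (2024, Example 2) show that DREP improves on the SNR of REP in this model by the factor $4/\alpha$ as $N\to\infty$.

**Example 3.** Let the posterior be $\mathcal N(c,\frac12I_d)$ and let $q_\phi=\mathcal N(\phi,\frac23I_d)$, with $\phi=c+h(1,\dots,1)$ and $\psi=\phi_1$. For $N=1$, the SNR of REP is $h\sqrt{3/2}$, and that of DREP is four times larger. Fix $\alpha$, and let $d\to\infty$ with $h/\sqrt d\to\infty$, $N\ge2$ and $\log N=o(d)$. Then (2) and (4) hold, with the same correlation for both estimators, and
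$$\mathrm{SNR}[g_N^{\rm REP}]\sim h\sqrt{3/2},\qquad \mathrm{SNR}[g_N^{\rm DREP}]\sim(24d)^{1/4}\sqrt{\frac h{(1-\alpha)a_N}}=o(h).$$
Thus DREP does not revert, however slowly $N$ grows.

DREP also falls behind REP for fixed $h>0$ when $\psi$ shifts all coordinates together. For $\log N=o(\sqrt d)$, the SNR is then of order $\sqrt d$ for REP and of order $(d/\log N)^{1/4}$ for DREP.

### 3.5 Discussion and practical guidance

Theorem 3 shows that an effective sample size near one does not certify reversion. The weights collapse for all $\log N=o(\mathrm{KL})$, on both sides of the threshold.

The failure of DREP is milder. The ceiling (6) tends to infinity, and the extra noise acts like a random step size. It can also be removed without changing the objective or drawing more samples.

**Proposition 2.** *Suppose that the assumptions of Corollary 1 hold for both estimators, and that $s^{\rm REP}=O(s^{\rm DREP})$. Then there is a sequence $\alpha'\in[\alpha,1)$ such that*
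$$\tilde g_N=g_N^{{\rm REP},\alpha}-g_N^{{\rm REP},\alpha'}+g_N^{{\rm DREP},\alpha'},$$
*computed from one set of $N$ samples, is unbiased for $\partial_\psi\ell_N^{(\alpha)}$ and satisfies $\mathrm{SNR}[\tilde g_N]=S_1(1+o(1))+o(1)$.*

Like DREP, this estimator vanishes when $q_\phi$ equals the posterior. The value of $\alpha'$ given in Appendix C depends on $m$, $s$ and $B$, which would have to be estimated in practice.

## 4 Conclusion

For regular approximately Gaussian models with small correlation, REP reverts when $\log N=o(\sqrt{\mathrm{KL}})$, and no larger range is possible. Within this range, DREP reverts exactly when its single-sample SNR is $o((\mathrm{KL}/\log N)^{1/4})$. Our positive results require the derivative, as well as the log-weight, to be nearly Gaussian. We have not treated other derivatives, nor the effect of these thresholds over a whole training run.

## Appendix A Deferred Proofs of Section 3.1

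**Proof of Proposition 1.** Let $\varepsilon'$ be an independent copy of $\varepsilon$, and set
$$u_U(\varepsilon)=\int_0^1\mathbb E\big[\nabla U(t\varepsilon+\sqrt{1-t^2}\,\varepsilon')\,\big|\,\varepsilon\big]\,dt,\qquad \tau_{UV}=\langle u_U,\nabla V\rangle.$$
The Gaussian covariance formula states that $\mathrm{Cov}(U,W)=\mathbb E\langle u_U,\nabla W\rangle$. Taking $W=h(X,Y)$ gives (3), and taking $W=V$ gives $\mathbb E\tau_{UV}=\mathbb E(UV)$.

We use the Gaussian inequality $\|W-\mathbb EW\|_p\le C\sqrt p\,\|\,|\nabla W|\,\|_p$ for $p\ge2$ (Pisier, 1986). The maps $u_U$ and $\nabla V$ are $\lambda$-Lipschitz, with $L^2$ norm at most $K$. Their $L^p$ norms are therefore at most $K+C\lambda\sqrt p$. Since $|\nabla\tau_{UV}|\le\lambda(|u_U|+|\nabla V|)$, a second application gives
$$\|\tau_{UV}-\mathbb E(UV)\|_p\le C\lambda\sqrt p\,(K+\lambda\sqrt p).$$
Poincaré's inequality gives $K\ge1$, so the right side is at most $CK\lambda\sqrt p$ for $p\le\lambda^{-2}$. This range contains $p\le\delta^{-2}$. ∎

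**Details for Example 1.** Here
$$F=\text{const}-\langle P\phi,\varepsilon\rangle-\tfrac12\varepsilon^\top(P-I)\varepsilon,\qquad B^2=|P\phi|^2+\tfrac12\mathrm{tr}\,(P-I)^2.\tag{8}$$
Also, $2\,\mathrm{KL}=\phi^\top P\phi+\mathrm{tr}(P-I-\log P)\asymp B^2$. The Hessian of $X$ is $O(1/B)$, we have $\mathbb E|\nabla X|^2\le2$, and both versions of $G$ are affine in $\varepsilon$. Proposition 1 applies.

**Details for Example 2.** With $A_i$ the rows of $A$,
$$F=\text{const}-\langle\phi,\varepsilon\rangle+\sum_il_i(\langle A_i,\phi+\varepsilon\rangle).$$
The first three derivatives of the log-likelihoods $l_i$ are bounded. Their arguments have bounded means and variances, so $-\mathbb El_i''\ge c>0$. It follows that $|\nabla F|=O(\sqrt d)$, $\|\nabla^2F\|=O(1)$, and $-\mathbb E\partial_n^2F\ge c'>0$ for each coordinate $n$. The Hermite expansion and Poincaré's inequality give
$$\tfrac12\sum_n(\mathbb E\partial_n^2F)^2\le B^2\le\mathbb E|\nabla F|^2,$$
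so $B^2\asymp d$.

For $\psi=\phi_n$, we have $G^{\rm DREP}=\partial_nF$ and $G^{\rm REP}=\partial_nF-\varepsilon_n$. Both have bounded gradient and satisfy $s\ge|\mathbb E\partial_nG|\ge c'$. Their common Hessian $\sum_il_i'''A_{in}A_iA_i^\top$ has norm $O(d^{-1/2})$. Proposition 1 applies.

## Appendix B Proof of Theorem 1

### B.1 Preliminaries

Put $\Lambda=\log(N\beta)$. Since $N\ge2$, the assumptions give $\beta\to\infty$, $\Lambda\to\infty$, $\sqrt\Lambda=o(\beta)$ and $\delta\to0$.

For even $p\le\delta^{-2}$, identity (3) and Hölder's inequality give
$$\mathbb EX^p=(p-1)\,\mathbb E(\tau_{XX}X^{p-2})\le2p\,\|X\|_p^{p-2}.$$
Hence $\|X\|_p\le\sqrt{2p}$, and likewise for $Y$. Taking $p$ of order $\log n$ yields, for each fixed $q$,
$$\big\|\max_{j\le n}|X_j|\big\|_q\le C_q\sqrt{\log n},\qquad 2\le n\le N.\tag{9}$$
Identity (3) also gives $\mathbb EX^{q+1}=q\,\mathbb EX^{q-1}+o(1)$ for each integer $q\ge1$. So $X$ converges to $\mathcal N(0,1)$, in law and with all moments.

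**Truncation.** Apply Markov's inequality with an even $p\in[40\Lambda,40\Lambda+2]$. Outside an event of probability at most $6(N\beta)^{-39}$, we have for all $j,U,V$
$$|X_j|,|Y_j|\le C\sqrt\Lambda,\qquad |\tau_{UV,j}-\mathbb E(UV)|\le\eta:=C\delta\sqrt\Lambda,\tag{10}$$
and $\eta\to0$. Every integrand in this appendix has $L^2$ norm $O((N\beta)^5)$. By Cauchy–Schwarz, we may use (10) inside expectations at an additive cost of $O((N\beta)^{-10})$. We do so without further comment.

**A basic inequality.** We always apply (3) to the $j$-th sample, conditionally on the others, and then sum over $j$. Note that $\partial\pi_j/\partial X_j=\beta\kappa_j$. Also, $T\le1-\pi_j^2\le2(1-\pi_j)$, so
$$\pi_jT\le2\kappa_j.\tag{11}$$

Let $W=c_1X+c_2Y+c_3$, with $|c_1|,|c_2|\le1$ and $c_3=O(\sqrt\Lambda)$. Taking $U=X$ and the test function $\pi_j(1+W_j^2)$ gives
$$\mathbb E\sum_jX_j\pi_j(1+W_j^2)=\beta\,\mathbb E\sum_j\tau_{XX,j}\kappa_j(1+W_j^2)+2\,\mathbb E\sum_j(c_1\tau_{XX,j}+c_2\tau_{XY,j})\pi_jW_j.$$
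By (10),
$$\beta\,\mathbb E\sum_j\kappa_j(1+W_j^2)\le C\sqrt\Lambda\;\mathbb E\sum_j\pi_j(1+W_j^2).\tag{12}$$

### B.2 Proof of (i)

Write $M_n=\max_{j\le n}X_j$.

**First step: the weights concentrate near the maximum.** Let
$$\chi(u)=\int_0^u\frac{\log^2t}{1-t}\,dt,$$
which satisfies $\chi(u)\le Cu(1+\log^2u)$ on $(0,1]$. The test function $\chi(\pi_j)$ has derivative $\beta\pi_j\log^2\pi_j$. So (3) and (10) show that the finite quantity $D=\mathbb E\sum_j\pi_j\log^2\pi_j$ satisfies $\beta D\le C\sqrt\Lambda(1+D)$. Hence $D\to0$. Since $\pi_j\le e^{-\beta(M_N-X_j)}$,
$$\mathbb E\sum_j\pi_j(M_N-X_j)^2\le D/\beta^2\to0.$$

It remains to prove that $a\sim a_N$ and $\mathbb V(M_N)=v_N+o(1)$. By passing to subsequences, we may assume that $N$ is constant or tends to infinity. The constant case follows from the convergence of $X$. Assume from now on that $N\to\infty$.

**Second step: the variance of the maximum.** Let $n\to\infty$ with $n\le N$, and put $c_j=\max_{i\le n,\,i\ne j}X_i$. Then $\Delta_n=\sum_{j\le n}(X_j-c_j)_+$ is the gap between the two largest values, and at most one term of this sum is nonzero. The test function $(X_j-c_j)_+^2$ gives
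$$\mathbb E(M_n\Delta_n^2)\le4\,\mathbb E\Delta_n+o(1).$$
For fixed $K>0$, the probability $\mathbb P(X>K)$ is eventually bounded below. Thus $\mathbb P(M_n\le K)$ is exponentially small in $n$. With (9), this gives $K\|\Delta_n\|_2^2\le4\|\Delta_n\|_2+o(1)$. Since $K$ is arbitrary, $\|\Delta_n\|_2\to0$. The Efron–Stein inequality now yields
$$\mathbb V(M_n)\le\sum_{j\le n}\mathbb E(M_n-c_j)^2=\mathbb E\Delta_n^2\to0.$$

**Third step: the mean of the maximum.** By $C^1$ approximation, (3) holds for $(x-c)_+$ with either derivative $\mathbf 1\{x>c\}$ or $\mathbf 1\{x\ge c\}$. Since
$$\sum_{j\le n}\mathbf 1\{X_j>c_j\}\le1\le\sum_{j\le n}\mathbf 1\{X_j\ge c_j\},$$
we get $\mathbb E(M_n\Delta_n)=1+o(1)$. By the second step, $\mathbb EM_n\,\mathbb E\Delta_n=1+o(1)$. Exchangeability gives $\mathbb EM_n-\mathbb EM_{n-1}=\mathbb E\Delta_n/n$. Therefore
$$(\mathbb EM_n)^2-(\mathbb EM_{n-1})^2=\frac{2+o(1)}n.$$
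The sequence $n$ was arbitrary, so this holds uniformly for $n_0<n\le N$, where $n_0=\lceil\log N\rceil$. By (9), $(\mathbb EM_{n_0})^2=O(\log\log N)$. Summing gives $a^2\sim2\log N$, and $a\ge0$. ∎

### B.3 Proof of (ii)

The test function $\pi_j$ gives
$$\mathbb E\sum_j\pi_jX_j=\beta(1+O(\eta))\,\mathbb ET+o(1).$$
By (i), and since $a_N$ is bounded below, $\mathbb ET\sim a_N/\beta$.

Next take $h_j=\pi_j(2-\pi_j+T)$. We have $\partial T/\partial X_j=2\beta(\kappa_j-\pi_jT)$, so
$$\beta^{-1}\,\partial h_j/\partial X_j=2\kappa_j+\kappa_jT-2\pi_j^2T.$$
These terms sum to $2T+T^2-2(1-T)T=3T^2$. By (11), their absolute values sum to at most $7T$. Moreover, $\sum_j|h_j-\pi_j|=2T$. Hence (3) and (10) give
$$3\beta\,\mathbb ET^2=\mathbb E\sum_j\pi_jX_j+O\big((\sqrt\Lambda+\eta\beta)\,\mathbb ET\big)+o(1)=a_N(1+o(1)).\qquad∎$$

### B.4 Proof of (iii)

Let $Z=Y-\rho X$. By linearity, (3) holds for the pair $(X,Z)$ with
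$$\tau_{ZX}=\tau_{YX}-\rho\tau_{XX},\qquad \tau_{ZZ}=\tau_{YY}-\rho\tau_{YX}-\rho\tau_{XY}+\rho^2\tau_{XX}.$$
Under (10), $|\tau_{ZX}|\le2\eta$ and $|\tau_{ZZ}-(1-\rho^2)|\le4\eta$. The additional assumption says that $\eta\sqrt\Lambda\to0$.

Take $U=Z$ and the test functions $\pi_j$, $\pi_j(X_j-a)$ and $\pi_jZ_j$:
$$\mathbb E\sum_j\pi_jZ_j=\beta\,\mathbb E\sum_j\tau_{ZX,j}\kappa_j,$$
$$\mathbb E\sum_j\pi_j(X_j-a)Z_j=\mathbb E\sum_j\tau_{ZX,j}\big(\pi_j+\beta\kappa_j(X_j-a)\big),$$
$$Q:=\mathbb E\sum_j\pi_jZ_j^2=\mathbb E\sum_j\big(\tau_{ZZ,j}\pi_j+\beta\tau_{ZX,j}\kappa_jZ_j\big).$$
By (12) with $W=X-a$, and by (i), the first two expressions tend to zero. By (12) with $W=Z$,
$$Q=1-\rho^2+o(1)+O\big(\eta\sqrt\Lambda\,(1+Q)\big),$$
so $Q=1-\rho^2+o(1)$.

Since $V_j=\rho(X_j-a)+Z_j$, we obtain $\mathbb E\overline V\to0$ and $\mathbb E\sum_j\pi_jV_j^2=\sigma_N^2+o(1)$. Inequality (12) with $W=Y-\rho a$ then gives $\mathbb E\sum_j\kappa_jV_j^2\to0$. The claim about $\mathbb E\overline V^2$ follows from
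$$0\le\sum_j\pi_jV_j^2-\overline V^2=\tfrac12\sum_{i\ne j}\pi_i\pi_j(V_i-V_j)^2\le2\sum_j\kappa_jV_j^2.\qquad∎$$

## Appendix C Deferred Proofs for the Gradient Estimators

**Proof of Theorem 2.** We have $G_j=\mu+sV_j$. Thus $g_N^{\rm REP}=\mu+s\overline V$, and Theorem 1(iii) gives the claims for REP.

The DREP coefficients equal $\pi_j-(1-\alpha)\kappa_j$ and lie in $[0,\pi_j]$. Hence
$$g_N^{\rm DREP}=\mu\big(1-(1-\alpha)T\big)+s\widetilde V,\qquad \widetilde V=\overline V-(1-\alpha)\sum_j\kappa_jV_j.$$
By Cauchy–Schwarz and $T\le1$,
$$\mathbb E\Big(\sum_j\kappa_j|V_j|\Big)^2\le\mathbb E\sum_j\kappa_jV_j^2\to0.\tag{13}$$
So $\mathbb E\widetilde V\to0$ and $\mathbb V(\widetilde V)=\sigma_N^2+o(1)$. As $\mathbb ET\to0$, the formula for the mean follows.

By Theorem 1(ii), $\mathbb V(T)\sim a_N/(3\beta)\sim\mathbb ET/3$. By (11),
$$\mathbb E|T\widetilde V|\le2\,\mathbb E\sum_j\kappa_j|V_j|\le2\Big(\mathbb ET\;\mathbb E\sum_j\kappa_jV_j^2\Big)^{1/2}.$$
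Therefore $\mathrm{Cov}(T,\widetilde V)=o(\sqrt{\mathbb V(T)})$, and
$$\mathbb V(g_N^{\rm DREP})=s^2(\sigma_N^2+o(1))+(1+o(1))(1-\alpha)^2\mu^2\,\mathbb V(T).$$
Since $\mathbb V(T)\to0$, replacing $\mu$ by $\mathbb Eg_N^{\rm DREP}$ changes only the error terms. This gives (5). ∎

**Proof of Corollary 1.** Now $\mu=m+o(s)$ and $\sigma_N\to1$, while $\mathrm{SNR}[g_1]=|m|/s$. Substituting into Theorem 2 gives both formulas. If $(1-\alpha)a_NS_1^2/B\to0$, then DREP reverts. Otherwise this quantity is bounded below along a subsequence. Along it, $S_1\to\infty$ and $\mathrm{SNR}[g_N^{\rm DREP}]/S_1$ stays away from $1$, so (1) fails. ∎

**Details for Example 3.** With $f(\varepsilon,\phi)=\phi+\sqrt{2/3}\,\varepsilon$,
$$F=\text{const}-2h\sqrt{\tfrac23}\sum_i\varepsilon_i-\tfrac16|\varepsilon|^2,\qquad G^{\rm REP}=-2h-2\sqrt{\tfrac23}\,\varepsilon_1,\qquad G^{\rm DREP}=-2h-\tfrac12\sqrt{\tfrac23}\,\varepsilon_1.$$
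Thus $B^2=d(8h^2/3+1/18)\asymp\mathrm{KL}$, $\ 0\le\rho\le d^{-1/2}$ and $\delta=O(1/B)$. If $h/\sqrt d\to\infty$ and $\log N=o(d)$, then (2) and (4) hold and $S_1^2/B\to\infty$. Corollary 1 and $3B\sim h\sqrt{24d}$ give the stated equivalents.

For a common shift, $G$ is summed over the coordinates. Then $|m|\asymp d$, $s\asymp\sqrt d$, and $\rho^2=48h^2/(48h^2+1)<1$ for both estimators. Theorem 2 gives the stated orders.

**Proof of Proposition 2.** The last two terms of $\tilde g_N$ have equal means, so $\tilde g_N$ is unbiased.

The difference $G^{\rm DREP}-G^{\rm REP}$ is the score of $q_\phi$. Differentiating $\int q_{\phi'}\log w_{\theta,\phi}$ at $\phi'=\phi$ shows that its covariance with $F$ is $m$. Hence
$$m/B=s^{\rm DREP}\rho^{\rm DREP}-s^{\rm REP}\rho^{\rm REP},\qquad\text{so}\qquad \omega:=S_1\sqrt{\log N}/B\to0.$$
Define $\alpha'$ by $\beta'=(1-\alpha')B=\min(\beta,\sqrt{\log N}/\omega)$. Then (4) holds for $\beta'$, and $(1-\alpha')a_NS_1^2/B=O(\omega)$. By Theorem 2, $g_N^{{\rm DREP},\alpha'}$ has mean $m(1+o(1))+o(s^{\rm DREP})$ and standard deviation $s^{\rm DREP}(1+o(1))$.

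It remains to show that $\overline V-\overline V'\to0$ in $L^2$ for the REP pair, where primes refer to $\beta'$. Let $i$ be an index maximizing $X_i$, and let $E=\{\pi_i'\ge1/2\}$. Since $\pi_i\ge\pi_i'$, on $E$ we have
$$|\overline V-V_i|\le2\sum_j\kappa_j|V_j|,\qquad |\overline V'-V_i|\le2\sum_j\kappa_j'|V_j|.$$
Off $E$, we have $|\overline V'|\le2\sum_j\kappa_j'|V_j|$. By (13), both $(\overline V-\overline V')\mathbf 1_E$ and $\overline V'\mathbf 1_{E^c}$ tend to zero in $L^2$. Finally, $\overline V$ and $\overline V'$ both have second moment $\sigma_N^2+o(1)$. Hence $\overline V\mathbf 1_{E^c}\to0$ in $L^2$ as well. ∎

## Appendix D Proof of Theorem 3

Put $H=\gamma J$, which is positive definite, and $y=-P\phi$. By (8),
$$BX=\langle y,\varepsilon\rangle-\tfrac12\varepsilon^\top H\varepsilon+\tfrac12\mathrm{tr}H,\qquad G=m-\langle Pe_1,\varepsilon\rangle,\qquad m=-(1+2\gamma)b.$$
We have $|Pe_1|=|Pe_d|=s$. Since $d\ge4$, we also have $Pe_1\perp Pe_d$.

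### D.1 Proof of (i)

The formulas for $\mathrm{KL}$ and $B$, and the decomposition of the field, follow from (8) and the expression for $\mathrm{KL}$ after it. Also, $\mathrm{Cov}(F,G)=\phi^\top P^2e_1=bs^2$. Since $\delta=O(1/R)$ and $\Lambda=o(R^2)$, parts (i) and (ii) of Theorem 1 apply. In particular, $\mathbb ET\to0$.

For small $|t|$, tilting the law of $\varepsilon$ by $e^{tF}$ gives $\mathcal N(\xi_t,(I+tH)^{-1})$, where
$$\xi_t=t(I+tH)^{-1}y.$$
The tilted mean of $G-m$ is
$$-\langle Pe_1,\xi_t\rangle=t\sum_{j\ge0}(-t)^j\,e_1^\top PH^jP\,(be_1+Re_d).$$
The matrix $PH^jP$ is a product of $j+2$ tridiagonal matrices with superdiagonal $-\gamma$. Its $(1,d)$ entry is zero for $j<k-1$ and equals $(-\gamma)^{k+1}$ for $j=k-1$. Hence
$$-\langle Pe_1,\xi_t\rangle=\gamma^{k+1}R\,t^k(1+O(t))+O(b|t|).\tag{14}$$
For $b=0$, this shows that $\mathbb E[(G-m)e^{tF}]=O(t^k)$ as $t\to0$. The stated covariances therefore vanish. ∎

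### D.2 The derivative conditionally on the log-weight

**Lemma 1.** *Let $x_R=o(R)$. Uniformly for $|x|\le x_R$,*
$$\mathbb E(G\,|\,X=x)=m+\gamma^{k+1}s^{-k}R^{1-k}x^k(1+o(1))+o(1),\qquad \mathbb V(G\,|\,X=x)=s^2+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence $x=o(R)$. As $t\to0$ and $R\to\infty$,
$$X(\xi_t)=tB(1+o(1))+O(1/B).$$
By continuity, we can choose $t\to0$ with $X(\xi_t)=x$. Then $tB=x(1+o(1))+O(1/B)$.

We have $\nabla F=y-H\varepsilon$. Completing the square shows that the level set $\{X=x\}$ is the ellipsoid
$$\nabla F^\top H^{-1}\nabla F=y^\top H^{-1}y-2Bx+\mathrm{tr}H.$$
The right side is of order $R^2$, so $|\nabla F|\asymp B$ on the whole ellipsoid.

By the coarea formula, the conditional law of $\varepsilon$ has density proportional to $e^{-|\varepsilon|^2/2}/|\nabla F|$ with respect to surface measure. Multiplying by $e^{tF}$, which is constant on the ellipsoid, does not change this law. So $\zeta=\varepsilon-\xi_t$ has density proportional to
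$$\frac B{|\nabla F|}\,e^{-\zeta^\top(I+tH)\zeta/2}\qquad\text{on the surface}\qquad\Big\langle\frac{y-H\xi_t}B,\zeta\Big\rangle=\frac{\zeta^\top H\zeta}{2B}.$$

The vector $(y-H\xi_t)/B$ tends to the unit vector $\nu=-Pe_d/s$. On compact sets, the surface therefore converges in $C^1$ to the hyperplane $\nu^\perp$, and the displayed density converges to $e^{-|\zeta|^2/2}$. Globally, this density is at most $Ce^{-|\zeta|^2/4}$. Since the surface bounds a convex body, its area inside a ball of radius $u$ is at most $Cu^{d-1}$. These two bounds give uniform integrability, so $\zeta$ converges to $\mathcal N(0,I-\nu\nu^\top)$ with all moments.

As $Pe_1\perp\nu$, the conditional variance of $G$ tends to $s^2$. Its conditional mean is $m-\langle Pe_1,\xi_t\rangle+o(1)$, which we evaluate by (14). If $|x|\ge1$, then $t\sim x/(sR)$. If $|x|<1$, then both $Rt^k$ and $R^{1-k}x^k$ tend to zero, since $k\ge2$. The formula follows in both cases. ∎

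### D.3 Proof of (ii)

Let $u=\gamma^{k+1}s^{-k}R^{1-k}a^k$. Since $a\sim\sqrt{2\log N}$,
$$u\to\gamma^{k+1}s^{-k}(2r)^{k/2}.$$
By Theorem 1(i), $\sum_j\pi_j|X_j/a-1|\to0$ in probability. By (9), $\max_j|X_j|/a$ is bounded in every $L^q$. Hence $\sum_j\pi_j(X_j/a)^k\to1$ in $L^2$, and $\sum_j\pi_j|X_j/a|^k$ is bounded in $L^2$.

Given $X_1,\dots,X_N$, the weights are fixed and the $G_j$ are independent. Apply Lemma 1 with $x_R=C\sqrt\Lambda$. On the event $\{\max_j|X_j|\le x_R\}$,
$$\mathbb E(g_N^{\rm REP}\,|\,X_{1:N})=m+u+o_{L^2}(1+u),\qquad \mathbb V(g_N^{\rm REP}\,|\,X_{1:N})=(s^2+o(1))(1-T).$$
The complementary event has probability $O((N\beta)^{-39})$, while $\|g_N^{\rm REP}\|_4=O(N)$ and $u=O(\beta)$. Its contribution is therefore negligible. Since $\mathbb ET\to0$, we conclude that
$$\mathbb Eg_N^{\rm REP}=m+u+o(1+u),\qquad \mathbb V(g_N^{\rm REP})=s^2+o(1+u^2).$$
For finite $r$, this is (7). For $r=\infty$, the mean is equivalent to $u$ and the standard deviation is $o(u)$, so the ratio tends to $+\infty$. ∎
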